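# Long Update Windows in Block Descent: Nearly Quadratic Lower Bounds without Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous model of Cannelli, Facchinei, Kungurtsev and Scutari, each block need only have a chance of being updated once in every $T+1$ iterations. We study what a long window $T$ costs when the stepsize is constant. For $Q\ge100$ and large $T$, we construct a sparse quadratic with condition number at most $Q$ and a periodic, delay-free update order on which coordinate descent needs $\Omega(QT^{2-9/\sqrt Q}/\log^6T)$ iterations to reduce the error by a constant factor. This holds for the standard stepsize and for exact coordinate minimization. If $Q\ge T^2$, then $O(\log T)$ variables suffice. The example disproves the zero-delay case of the complexity bound stated for the AsyFLEXA algorithm. We give a corrected bound for convex constraints, which is tight up to logarithms for proximal-gradient updates with stable stepsizes and small tolerances. We also prove that, on smooth unconstrained strongly convex problems, the worst-case exponent of $T$ is $2-\Theta(1/\sqrt Q)$.

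## 1 Introduction

We consider block-descent methods for

$$\min_{x_i\in\mathcal X_i,\ i=1,\dots,N}\quad F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),\tag{P}$$

where $f$ is smooth and the functions $g_i$ and sets $\mathcal X_i$ are convex. The AsyFLEXA algorithm [1] changes one block per iteration, using a stepsize $\gamma$ and information at most $\delta$ iterations old. Its selection model is very permissive: in any $T+1$ consecutive iterations, each block must at least once have conditional probability at least $p_{\min}$ of being chosen.

Let $\Delta=F(x^0)-F^*$, and let $K_\epsilon$ be the first iteration at which the expected squared stationarity residual is at most $\epsilon$. With Lipschitz constants suppressed, [1, Theorem 1(c)] states that, for small enough $\gamma$,

$$K_\epsilon=O\left(\Big[\frac{T}{\gamma p_{\min}}+\gamma NT+\frac{\gamma MT(T+\delta)}{p_{\min}}\Big]\frac{\Delta}{\epsilon}\right).\tag{1}$$

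Here $M\le\delta$ bounds the number of updates of one block in $\delta$ consecutive iterations. The term quadratic in $T$ thus appears as a cost of delays. This is plausible, because without delays every update lowers the objective, so repeated updates of a block look harmless. We show that they can be very harmful, even for linear systems.

**Major contributions.** We normalize the Lipschitz constant of $\nabla f$ to one.

1. *A lower bound on strongly convex quadratics.* For $Q\ge100$ and large $\gamma T$, a deterministic order without delays can force
$$\Omega\big(Q(\gamma T)^{1-9/\sqrt Q}/\log^6(\gamma T)\big)$$
windows per constant-factor reduction of the error. On the same problem, $O(Q/\gamma)$ plain cyclic sweeps suffice (Theorem 1).

2. *The complexity of AsyFLEXA, up to logarithms.* For proximal-gradient updates with $\gamma\le1/(2\delta+1)$ and $\epsilon\le\Delta/(300\log^2T)$, the worst case of $K_\epsilon$ is
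$$\Big(\frac{T}{\gamma p_{\min}}+\gamma T^2\Big)\frac\Delta\epsilon$$
within a factor $O(\log^6T)$ (Corollary 1). So (1) is false for $\delta=0$, and for $\delta\ge1$ its exponent of $T$ cannot be lowered.

3. *The exponent at a fixed condition number.* On smooth unconstrained strongly convex problems, we prove an upper bound of order $T^{2-c/\sqrt Q}$, allowing delays and random selection (Theorem 2). The loss of order $1/\sqrt Q$ in the exponent of our lower bound is therefore necessary.

**Related work.**

- *Essentially cyclic orders.* Convergence rates for such orders appear in [2–5]. The standard argument bounds the displacement over a window by the Cauchy–Schwarz inequality, losing a factor $T$. Theorem 2(a) adapts this argument and the delay estimate of [3, 5]. We know of no earlier result showing that the loss is real on quadratics, or that strong convexity lowers its exponent independently of $N$.

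- *Lower bounds for coordinate methods.* The results of [6, 8] concern cyclic orders. The slow quadratic of Sun and Ye [6] has a Hessian norm about $N$ times its diagonal entries. When that ratio is bounded, cyclic descent on quadratics loses only logarithmic factors [7]. In our examples the ratio is below $5$, and the slowdown comes from repeated updates. The lower bound of [9] relies on stale reads, which we do not use.

- *Products of projections.* Sakai [10] bounds the displacement of a quasi-periodic product by the energy it dissipates. Paszkiewicz [11] and Kopecká and Müller [12] show that, for unrestricted orders, a few projections can move a vector far while dissipating almost nothing. We obtain this effect at nearly the largest strength that the length of the product allows. Our construction uses the tridiagonal quadratic of [13]. Its low-dimensional version uses repeated folding, an idea familiar from [14, 15].

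**Notation.** The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $\nabla_if$ for a block gradient, $e_v$ for a coordinate vector, and $\|x\|_H^2=x^\top Hx$. Logarithms are natural unless marked otherwise.

## 2 Algorithmic Framework

We recall the parts of the setting of [1] that we need.

**Assumption A.** Each $\mathcal X_i$ is nonempty, closed and convex, and $g_i$ is convex on a neighborhood of it. The function $f$ is $C^1$ near $\mathcal X=\prod_i\mathcal X_i$, and $F$ is coercive on $\mathcal X$. On $\mathcal X$, each $\nabla_if$ is $L_f$-Lipschitz and $\nabla f$ is $L$-Lipschitz, with $L_f\le L$.

The constant $L$ adds no restriction, since one can take $L=\sqrt N L_f$.

**Assumption B.** For $y\in\mathcal X$, the surrogate $\tilde f_i(\cdot;y)$ is $c_{\tilde f}$-strongly convex, has an $L_E$-Lipschitz gradient with $L_E\ge c_{\tilde f}$, and satisfies $\nabla\tilde f_i(y_i;y)=\nabla_if(y)$.

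At iteration $k$, an index $i=i^k$ and delays $d^k$ are drawn. Put $\tilde x^k=(x_j^{k-d_j^k})_j$, with $x^l=x^0$ for $l<0$. For a constant $\gamma\in(0,1]$, AsyFLEXA computes

$$\hat x^k=\arg\min_{z\in\mathcal X_i}\{\tilde f_i(z;\tilde x^k)+g_i(z)\},\qquad s^k=\hat x^k-x_i^k,\qquad x_i^{k+1}=x_i^k+\gamma s^k.$$

The other blocks do not change. The *proximal-gradient surrogate* is

$$\tilde f_i(z;y)=\langle\nabla_if(y),z-y_i\rangle+\tfrac12\|z-y_i\|^2.\tag{2}$$

We call (P) *smooth* if it has no constraints and all $g_i=0$. For a smooth problem without delays, (2) gives

$$x^{k+1}_{i^k}=x^k_{i^k}-\gamma\nabla_{i^k}f(x^k).\tag{3}$$

Stationarity is measured by $M_F(x)=x-\operatorname{prox}(x-\nabla f(x))$, where $\operatorname{prox}$ is the proximal map of $\sum_ig_i$ on $\mathcal X$. For smooth problems, $M_F=\nabla f$. We set

$$K_\epsilon=\min\{k:\mathbb E\|M_F(x^k)\|^2\le\epsilon\}.$$

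## 3 Probabilistic Model

Let $p_i^k$ be the probability that $i^k=i$, conditional on all earlier indices and delays.

**Assumption C** ([1]). There are integers $\delta\ge0$, $T\ge1$ and a number $p_{\min}\in(0,1]$ such that, almost surely:

- **(C1)** $d_j^k\le\delta$ for all $j,k$;
- **(C2)** for all $i,k$, some $t\in[k,k+T]$ has $p_i^t\ge p_{\min}$;
- **(C3)** $d^k_{i^k}=0$ for all $k$.

Our lower bounds use two special cases, both without delays.

**1. Periodic orders.** A deterministic order of period at most $T$ that contains every index satisfies Assumption C for every $\delta$ and $p_{\min}$.

**2. A rarely selected block.** Let $N=2$. Select block 1 with probability $p_{\min}$ when $k\equiv T \pmod{T+1}$, and select block 2 in all other cases.

## 4 Complexity Results

**Theorem 1.** *Let $Q\ge100$, $h=2/9+1/Q$ and $0<\gamma\le1/h$. Let $T$ be an integer with $\gamma T\ge C$, and put*

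$$\Lambda=\frac{c\,Q\,(\gamma T)^{1-9/\sqrt Q}}{\log^6(\gamma T)}.$$

*There are a quadratic $f$ in $N\le T$ scalar variables, a point $x^0$ with $\Delta>0$, and an order of period at most $T$ containing every index, such that:*

*(a) $Q^{-1}I\preceq\nabla^2f\preceq I$, every diagonal entry of $\nabla^2f$ equals $h$, and every row has at most seven nonzeros;*

*(b) the iterates (3) satisfy*
$$f(x^k)-f^*\ge\tfrac12\Delta\, e^{-k/(T\Lambda)}\qquad\text{for all }k\ge0;$$

*(c) if $Q\ge T^2$, one can take $N\le2\log_2T$.*

*Proof.* See Section 6.2. ∎

The choice $\gamma=1/h$ in (3) is exact coordinate minimization. The second-order and partially convex surrogates of [1], with proximal weight $\beta$, reduce on these problems to (3) with stepsize $\gamma/(h+2\beta)$. The theorem therefore covers them too.

By Lemma 1 below, one plain cyclic sweep on the same problem reduces the error by a factor $1-c\gamma/Q$. For $\gamma=1$ and $Q\ge100\log^2T$, deleting the repeated updates thus saves a factor of almost $T$ in the number of windows.

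The example places variables on the edges of a binary tree with $J$ leaves and minimizes along its leaf-to-top paths from left to right. Each path lowers the objective by $O(1)$, but all paths push the top vertex in the same direction. For large $Q$, the total displacement is about $J/\log J$. Two further variables are attached to the top vertex. Their partial derivatives differ by about $J/\log J$, yet each is updated only when its own derivative is small. The optimality gap is then at least of order $QJ^2/\log^2J$, while a whole pass gains only $O(J)$.

**Theorem 2.** *Let Assumptions A–C hold, and suppose that $\chi\triangleq c_{\tilde f}-\gamma L_f(\delta+\frac12)>0$. Put $\Sigma=\sum_{k\ge0}\mathbb E\|M_F(x^k)\|^2$, so that $K_\epsilon\le\Sigma/\epsilon$.*

*(a) We have*
$$\Sigma\le\Big(\frac{8(1+L_E)^2(T+1)}{\gamma p_{\min}}+2(1+L)^2\gamma T^2\Big)\frac\Delta\chi.$$

*(b) If (P) is smooth, $L\le1$, and $f$ is $Q^{-1}$-strongly convex, then*
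$$\Sigma\le\frac{C(1+L_E)^2\,T^{2-c/\sqrt Q}}{\gamma p_{\min}}\,\frac\Delta\chi.$$

*Proof.* See Section 6.3. ∎

**Corollary 1.** *Fix $T\ge3$, $p_{\min}$, $\delta$, $\Delta$ and $\gamma\le1/(2\delta+1)$, and use the surrogate (2). Let $\mathcal K$ be the supremum of $K_\epsilon$ over instances of any dimension that satisfy Assumptions A and C with $L\le1$ and initial gap at most $\Delta$.*

*(a) If $\epsilon\le\Delta/(300\log^2T)$, then*
$$c\Big(\frac T{\gamma p_{\min}}+\frac{\gamma T^2}{\log^6T}\Big)\frac\Delta\epsilon\ \le\ \mathcal K\ \le\ C\Big(\frac T{\gamma p_{\min}}+\gamma T^2\Big)\frac\Delta\epsilon.$$
*The lower bound holds for every $\gamma\in(0,1]$, on strongly convex quadratics without delays.*

*(b) Restrict the supremum to smooth $Q^{-1}$-strongly convex problems, where $Q\ge100$, and let $\epsilon\le\Delta/(3Q)$. As $T\to\infty$ with the other parameters fixed,*
$$2-\frac9{\sqrt Q}\le\liminf\frac{\log\mathcal K}{\log T}\le\limsup\frac{\log\mathcal K}{\log T}\le2-\frac c{\sqrt Q}.$$

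*Proof.* See Section 6.4. ∎

*Comparison with (1).* Take $\delta=0$, $p_{\min}=1$, $\gamma=1/2$, $Q=T^2$ and $\epsilon=\Delta/(3Q)$. For the instance of Theorem 1(c), bound (1) gives $K_\epsilon=O(T\log T)\,\Delta/\epsilon$. In fact $K_\epsilon=\Omega(T^2/\log^6T)\,\Delta/\epsilon$.

The discrepancy comes from one step in the proof in [1], which bounds $\|x^{k+t}-x^k\|^2$ by the sum of the squared step lengths. This is valid for steps on distinct blocks, but it can fail when blocks repeat. The almost sure convergence statements of [1] do not use that step.

*Tuning and speedup.* For the tolerances in Corollary 1(a), every constant stepsize in $(0,1]$ has worst case at least

$$\frac{c\,T^{3/2}}{\sqrt{p_{\min}}\,\log^3T}\,\frac\Delta\epsilon.$$

If $2\delta+1\le\sqrt{Tp_{\min}}$, the stepsize $\gamma=(Tp_{\min})^{-1/2}$ attains this up to the logarithm. Delays in this range therefore cost at most a polylogarithmic factor in the worst-case iteration count.

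## 5 Conclusions

For constant-stepsize block descent, a nearly quadratic dependence on the window length occurs without delays, randomness or nonconvexity. On smooth problems, a bounded condition number lowers the worst-case exponent by $\Theta(1/\sqrt Q)$.

We have not closed the logarithmic gap or determined the constant in that exponent. Our fixed-$Q$ examples use up to $T$ variables, and our lower bounds do not cover stepsizes that adapt to the order.

## 6 Appendix

### 6.1 Preliminaries

**1. Sweeps on a quadratic.** Let $f(x)=\frac12x^\top Hx+b^\top x$ with $H\succ0$. For an index set $S$, let $\Pi_Sx$ be the result of minimizing $f$ over the coordinates in $S$, starting from $x$. This map is the $H$-orthogonal projection onto the affine space $\{\nabla_Sf=0\}$. If $H_{SS}\succeq\lambda I$, then

$$2\big(f(x)-f(\Pi_Sx)\big)=\|x-\Pi_Sx\|_H^2\le\|\nabla_Sf(x)\|^2/\lambda.\tag{4}$$

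A *sweep* over $S$ applies $x_i\leftarrow x_i-\eta\nabla_if(x)$ once for each $i\in S$, in some order. It leaves $\Pi_Sx$ unchanged.

**Lemma 1.** *Suppose that $\eta\le1/2$, that $\eta H_{ii}\le1$ and $\sum_{j\ne i}|H_{ij}|\le6$ for all $i$, and that $H_{SS}\succeq\lambda I$. Then no update increases $f$, and a sweep over $S$ multiplies $\|x-\Pi_Sx\|_H^2$ by at most $1-\eta\lambda/16$.*

*Proof.* Let $u$ be the displacement of the sweep. The update of coordinate $i$ lowers $f$ by $(1/\eta-H_{ii}/2)u_i^2\ge u_i^2/(2\eta)$.

We have $\nabla_Sf(x)=-(\eta^{-1}I+B)u$, where $B$ is the strictly lower triangular part of $H_{SS}$ in the sweep order. Its absolute row and column sums are at most $6$, so $\|B\|\le6$ and $\|\nabla_Sf(x)\|\le4\|u\|/\eta$. The sweep therefore lowers $f$ by at least $\eta\|\nabla_Sf(x)\|^2/32$. Now apply (4). ∎

**2. The maximal inequality.** For a nonnegative sequence $\phi$ on $\mathbb Z$ and an integer $r\ge1$, define

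$$\mathcal M_r^\pm\phi(t)=\sup_{q\ge1}\frac1q\sum_{l=0}^{q-1}\phi(t\pm lr).$$

The discrete Hardy–Littlewood inequality [16], applied to each residue class modulo $r$, gives

$$\|\mathcal M_r^\pm\phi\|_{\ell^2}\le2\|\phi\|_{\ell^2}.\tag{5}$$

### 6.2 Proof of Theorem 1

Put $\mu=9/Q$ and $\eta=\gamma/9\le1/(2+\mu)$. We construct

$$f(x)=\tfrac12x^\top Hx+b^\top x,\qquad H=A^\top A+\mu I,\qquad x^0=0,$$

and run coordinate descent with stepsize $\eta$. Dividing $f$ by $9$ then gives the instance in the theorem.

The entries of $A$ will lie in $\{0,\pm1\}$, with exactly two nonzeros per column and at most four per row. Hence $\|A\|^2\le8$ and $H_{ii}=2+\mu$. Each row of $H$ has at most six nonzero off-diagonal entries, whose absolute values sum to at most $6$. This proves (a) and allows us to use Lemma 1.

**Step 1: a sequence of paths.** Fix $n\ge2$, to be chosen in Step 5, and let $J=2^{n-1}$. The matrix $A$ has two distinguished rows, $\mathrm{top}$ and $\star$. Its columns are covered by sets $S_0,\dots,S_{J+1}$ with the following properties.

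- The sets $S_0=\{\iota_0\}$ and $S_{J+1}=\{\iota_1\}$ index two copies of the column $e_\star-e_{\rm top}$. These two indices belong to no other set.
- For $1\le j\le J$, the columns in $S_j$ are $\pm(v_\ell-v_{\ell-1})$, $\ell=1,\dots,n$. Here $v_0,\dots,v_n$ are orthonormal vectors depending on $j$, all orthogonal to $e_\star$, and $v_n=e_{\rm top}$.

Up to signs, the Gram matrix of such a path is tridiagonal with entries $(-1,2,-1)$. Its least eigenvalue is $4\sin^2\frac{\pi}{2(n+1)}$. Thus, for all $j$,

$$H_{S_jS_j}\succeq\lambda I,\qquad\lambda=4/(n+1)^2.$$

Let $\nu\in\{0,\mu\}$, and put $H_\nu=A^\top A+\nu I$. Define $\theta\ge0$ by $2\cosh\theta=2+\nu$, and set

$$w_\ell=\frac{\sinh((n+1-\ell)\theta)}{\sinh((n+1)\theta)},$$

with $w_\ell=1-\ell/(n+1)$ when $\nu=0$. Then $w_0=1$, $w_{n+1}=0$ and $(2+\nu)w_\ell=w_{\ell-1}+w_{\ell+1}$. Since $1/w_n=\sum_{l=0}^ne^{(n-2l)\theta}$ and $\theta\le\sqrt\mu$,

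$$w_n\ge\frac{e^{-3n/\sqrt Q}}{n+1}.\tag{6}$$

For $1\le j\le J$, let $u^j$ be the vector supported on $S_j$, with entries $\pm w_\ell$, for which

$$Au^j=\sum_{\ell=1}^nw_\ell(v_\ell-v_{\ell-1}).$$

By the recurrence, $H_\nu u^j$ vanishes on $S_j$ except at the first column of the path, where it equals $\pm1$. Also $(u^j)^\top H_\nu u^j=w_1$.

Put $u^0=u^{J+1}=0$, $y^{-1}=0$ and $y^j=\sum_{l\le j}u^l$. We require that

$$\text{for each index } i,\quad (H_\nu y^j)_i\ \text{ is the same for all } j \text{ with } i\in S_j.\tag{7}$$

Let $-b_i$ be this common value. Then

$$\nabla_{S_j}f(y^j)=(\mu-\nu)\,y^j_{S_j}.\tag{8}$$

In particular, $b_{\iota_0}=0$ and $b_{\iota_1}=Jw_n$. On the line $x=t(e_{\iota_0}-e_{\iota_1})$, we have $Ax=0$ and $f(x)=\mu t^2-Jw_nt$. Therefore

$$\Delta\ge\frac{J^2w_n^2}{4\mu}=\frac{QJ^2w_n^2}{36}.\tag{9}$$

**Step 2: two matrices satisfying (7).**

*The tree, with $\nu=\mu$.* Take a complete binary tree with $J$ leaves, and give its root a parent, called $\mathrm{top}$. Each edge contributes the column $e_{\rm parent}-e_{\rm child}$. Let $S_j$ be the path from the $j$th leaf, counted from the left, to $\mathrm{top}$. With the two extra columns, $N=2^n+1$.

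A leaf edge belongs to only one path. Any other edge $i$ belongs to a consecutive run of paths, and $(H_\nu u^j)_i=0$ throughout this run. Hence (7) holds.

*The folded tree, with $\nu=0$.* The rows are $0,\dots,n$ and $\star$, with $\mathrm{top}=n$. For $\tau=\pm1$, take the columns

$$a_{1,\tau}=\tau(e_1-e_0),\qquad a_{\ell,\tau}=\tau e_\ell-e_{\ell-1}\quad(2\le\ell\le n).$$

With the two extra columns, $N=2n+2$. For $1\le j\le J$, put $\sigma_\ell=(-1)^{\lfloor(j-1)/2^{\ell-1}\rfloor}$, so that $\sigma_n=1$. Let

$$S_j=\{(1,\sigma_1)\}\cup\{(\ell,\sigma_{\ell-1}\sigma_\ell):2\le\ell\le n\}.$$

This is a path of the required form, with $v_0=\sigma_1e_0$ and $v_\ell=\sigma_\ell e_\ell$. We have $Au^j=(-nv_0+v_1+\dots+v_n)/(n+1)$, and so

$$(H_0u^j)_{1,\tau}=\tau\sigma_1,\qquad(H_0u^j)_{\ell,\tau}=\frac{\tau\sigma_\ell-\sigma_{\ell-1}}{n+1}\quad(\ell\ge2).$$

Call an index *active* at $j$ if it belongs to $S_j$, and *idle* otherwise. The index $(1,\tau)$ is alternately active and idle, with increments $+1$ and $-1$. So (7) holds for it.

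For $\ell\ge2$, the increment is $0$ when the index is active and $-2\sigma_{\ell-1}/(n+1)$ when it is idle. On successive stretches of $2^{\ell-2}$ values of $j$, the sign $\sigma_{\ell-1}$ alternates, while $\sigma_{\ell-1}\sigma_\ell$ follows the pattern $+,-,-,+,+,-,-,\dots$. An idle run between two active times thus consists of two stretches with opposite increments. These cancel, which proves (7).

We use the folded tree if $Q\ge T^2$, and the tree otherwise. Put $\varepsilon=1/(4(J+2))$. The next two steps use

$$\|y^j-y^{j-1}\|_H\le1,\qquad\|y^j-\Pi_{S_j}y^j\|_H\le\varepsilon\qquad(0\le j\le J+1).\tag{10}$$

For the tree, these bounds follow from $w_1\le1$ and (8). For the folded tree, $\|u^j\|_H^2\le n/(n+1)+\mu n$ and $\|y^j\|\le J\sqrt n$. By (4) and (8), both bounds then hold provided that

$$\mu\le c\,n^{-2}4^{-n}.\tag{11}$$

We verify (11) in Step 5.

**Step 3: one pass makes little progress.** A *pass* performs $m$ sweeps over each of $S_0,\dots,S_{J+1}$ in turn, where

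$$m\ge m_0\triangleq\Big\lceil\frac{32}{\eta\lambda}\log\frac1\varepsilon\Big\rceil.$$

Let $z^{-1}=0$, and let $z^j$ be the iterate after the sweeps over $S_j$. Write $\Pi_j=\Pi_{S_j}$ and

$$\zeta_j=\|z^j-y^j\|_H,\qquad r_j=\|z^{j-1}-\Pi_jz^{j-1}\|_H.$$

Since $\Pi_j$ is a projection, (10) gives

$$r_j\le\|z^{j-1}-\Pi_jy^j\|_H\le\zeta_{j-1}+1+\varepsilon.$$

Lemma 1 gives $\|z^j-\Pi_jz^{j-1}\|_H\le\varepsilon r_j$. The map $\Pi_j$ is nonexpansive and $\Pi_jy^{j-1}=\Pi_jy^j$, so

$$\zeta_j\le\varepsilon r_j+\zeta_{j-1}+\varepsilon.$$

By induction, $r_j\le3$ and $\zeta_j\le4(j+1)\varepsilon\le1$. By (4), the sweeps over $S_j$ lower $f$ by at most $r_j^2/2$. The whole pass therefore lowers $f$ by at most $9(J+2)/2\le9J$.

**Step 4: the slow progress persists.** One period of our order is a pass followed by the same list of indices in reverse. Its length is $P=2m(Jn+2)$.

An update of coordinate $i$ multiplies the error $x-x^*$ by $I-\eta e_ie_i^\top H$, which is self-adjoint for the $H$-inner product. If the pass acts on the error by $W$, a period thus acts by the positive semidefinite operator $W^*W$.

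Let $v=(x^0-x^*)/\|x^0-x^*\|_H$ and $\omega=9J/\Delta$. Step 3 says that $\langle v,W^*Wv\rangle_H\ge1-\omega$. Step 5 will ensure $\omega\le1/8$. Jensen's inequality for the spectral measure of $W^*W$ gives, for every integer $q\ge0$,

$$\frac{f(x^{qP})-f^*}{\Delta}=\langle v,(W^*W)^{2q}v\rangle_H\ge(1-\omega)^{2q}.$$

Since $f(x^k)$ is nonincreasing,

$$f(x^k)-f^*\ge\Delta(1-\omega)^{2\lceil k/P\rceil}\ge\tfrac12\Delta e^{-4\omega k/P}.\tag{12}$$

**Step 5: the parameters.** We have $m_0\le Cn^3/\gamma$. Fix a sufficiently large absolute constant $C_0$, and let $n$ be the largest integer with $C_0n^42^n\le\gamma T$. For large $\gamma T$,

$$n\ge2,\qquad \frac{c\,\gamma T}{\log^4(\gamma T)}\le2^n\le\gamma T.$$

The choice $m=\lfloor T/(2(Jn+2))\rfloor$ then satisfies $m\ge m_0$ and $T/2\le P\le T$.

Because $\gamma\le9/2$, we also have $T\ge(2C_0/9)n^42^n$. This gives the stated bounds on $N$. It also gives (11) when $Q\ge T^2$.

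Finally, $e^{-6n/\sqrt Q}\ge(2^n)^{-9/\sqrt Q}\ge(\gamma T)^{-9/\sqrt Q}$. By (6) and (9),

$$\frac1\omega\ge\frac{QJw_n^2}{324}\ge8\Lambda,$$

once the constant in $\Lambda$ is small enough. Since $Q\ge100$, we have $\Lambda\ge1$ for $\gamma T\ge C$. Thus $\omega\le1/8$, and (12) proves (b). ∎

### 6.3 Proof of Theorem 2

Write $i=i^k$, and let $M_i$ be the $i$th block of $M_F$. Optimality of $\hat x^k$, Assumption B and (C3) give

$$\langle\nabla_if(\tilde x^k),s^k\rangle+g_i(\hat x^k)-g_i(x_i^k)\le-c_{\tilde f}\|s^k\|^2.$$

Also $\|x^k-\tilde x^k\|\le\gamma\sum_{l=k-\delta}^{k-1}\|s^l\|$, where $s^l=0$ for $l<0$. The descent lemma and convexity of $g_i$ yield

$$F(x^{k+1})\le F(x^k)-\gamma\Big(c_{\tilde f}-\frac{\gamma L_f}2\Big)\|s^k\|^2+\gamma^2L_f\|s^k\|\sum_{l=k-\delta}^{k-1}\|s^l\|.$$

Summing, and using $2ab\le a^2+b^2$, we obtain on every sample path

$$\sum_k\|s^k\|^2\le\frac{\Delta}{\gamma\chi}.\tag{13}$$

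The point $\hat x^k$ is fixed by $z\mapsto\operatorname{prox}_i(z-\nabla\tilde f_i(z;\tilde x^k))$. Nonexpansiveness of the proximal map therefore gives

$$\|M_i(x^k)\|\le(2+L_E)\|s^k\|+L_f\|x^k-\tilde x^k\|.$$

Since $\gamma L_f\delta\le c_{\tilde f}\le L_E$, it follows that

$$\sum_k\sum_j\mathbb E\big[p_j^k\|M_j(x^k)\|^2\big]=\sum_k\mathbb E\|M_{i^k}(x^k)\|^2\le\frac{4(1+L_E)^2\Delta}{\gamma\chi}.\tag{14}$$

**Part (a).** Both $\operatorname{prox}$ and $I-\operatorname{prox}$ are nonexpansive, so $M_F$ is $(1+L)$-Lipschitz. For each block $j$, telescope $M_j$ from time $k$ to the time supplied by (C2). Minkowski's inequality over the blocks gives

$$\|M_F(x^k)\|\le\Big(\sum_{t=k}^{k+T}\sum_j\frac{p_j^t}{p_{\min}}\|M_j(x^t)\|^2\Big)^{1/2}+(1+L)\gamma\sum_{l=k}^{k+T-1}\|s^l\|.$$

Square this, sum over $k$ and take expectations. Then (13) and (14) prove (a).

**Part (b).** We use a deterministic inequality. It limits how steadily a sequence can move across many time scales when each block moves only while its own gradient is small.

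**Lemma 2.** *Let $f$ be $Q^{-1}$-strongly convex with a $1$-Lipschitz gradient. Let $(x(t))_{t\in\mathbb Z}$ be a sequence, and let $Z_i\subset\mathbb Z$ be finite nonempty sets such that $x_i(t+1)=x_i(t)$ for $t\notin Z_i$. Put $G(t)=\nabla f(x(t))$, $\rho_i(t)=\operatorname{dist}(t,Z_i)$, and*

$$E=\sum_t\|x(t+1)-x(t)\|^2+\sum_i\sum_{t\in Z_i}\|G_i(t)\|^2.$$

*Then, for every $T\ge1$,*

$$\sum_i\sum_{t:\,\rho_i(t)\le T}\|G_i(t)\|^2\le C\,T^{2-c/\sqrt Q}E.$$

*Proof.* For $m\ge0$ and $r=2^m$, define

$$\alpha_m=r^{-2}\sum_t\|G(t+r)-G(t)\|^2,\qquad \xi_m=r^{-2}\sum_t\|x(t+r)-x(t)\|^2,$$

$$\beta_m=r^{-2}\sum_t\langle G(t+r)-G(t),\,x(t+r)-x(t)\rangle,\qquad D_m=\sum_{i,t}\frac{\|G_i(t)\|^2}{\max\{r,\rho_i(t)\}^2}.$$

Cocoercivity, Lipschitz continuity and strong convexity give

$$\alpha_m\le\beta_m\le\xi_m\le Q\beta_m.$$

By the triangle inequality, $\alpha_m$ and $\xi_m$ are nonincreasing. Moreover $\xi_0\le E$. For the fixed sequence $x$, we have $\beta_m=O(2^{-m})$, because $x$ is constant on each side of a finite interval.

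Below, $\ell^2$ norms are taken over both $i$ and $t$.

*First estimate.* We claim that

$$D_m\le C\Big(\sum_{j\le m}2^{-(m-j)/2}\alpha_j+2^{-m}E\Big).\tag{15}$$

Let $\kappa_i(t)=\|G_i(t)\|$ for $t\in Z_i$, and $\kappa_i(t)=0$ otherwise. Set

$$o_{i,m}^\pm(t)=\max_{0\le u<r}\|G_i(t\pm u)-G_i(t)\|,$$

$$\phi_i^\pm(t)=\|G_i(t\pm r)-G_i(t)\|+o_{i,m}^\pm(t)+\max_{0\le u<r}\kappa_i(t\pm u).$$

Splitting the range of $u$ into two halves gives

$$\|o_m^\pm\|_{\ell^2}\le2^{m-1}\sqrt{\alpha_{m-1}}+\sqrt2\,\|o_{m-1}^\pm\|_{\ell^2},\qquad o_0^\pm=0.$$

The last term of $\phi^\pm$ has norm at most $\sqrt{rE}$. Hence

$$r^{-1}\|\phi^\pm\|_{\ell^2}\le\sum_{j\le m}2^{-(m-j)/2}\sqrt{\alpha_j}+\sqrt{E/r}.$$

Given $i$ and $t$, choose the sign for which $t\pm\rho_i(t)\in Z_i$, and let $q=\lfloor\rho_i(t)/r\rfloor+1$. Telescoping gives $\|G_i(t)\|\le\sum_{l<q}\phi_i^\pm(t\pm lr)$. Since $qr\le2\max\{r,\rho_i(t)\}$,

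$$\frac{\|G_i(t)\|}{\max\{r,\rho_i(t)\}}\le\frac2r\big(\mathcal M_r^+\phi_i^++\mathcal M_r^-\phi_i^-\big)(t).$$

Now (5) and the Cauchy–Schwarz inequality prove (15).

*Second estimate.* We claim that

$$\sum_{j\ge m}\beta_j\le8\sqrt{D_m\xi_m}.\tag{16}$$

For $R=2^j\ge r$, summation by parts gives

$$\beta_j=R^{-2}\sum_{i,t}\langle G_i(t),\,2x_i(t)-x_i(t+R)-x_i(t-R)\rangle.$$

The second difference vanishes when $R<\rho_i(t)$. Its norm is always at most $(R/r)\Psi_i(t)$, where

$$\Psi_i=\mathcal M_r^+\psi_i^++\mathcal M_r^-\psi_i^-,\qquad\psi_i^\pm(t)=\|x_i(t\pm r)-x_i(t)\|.$$

The sum of $1/R$ over powers of two $R\ge\max\{r,\rho_i(t)\}$ is at most $2/\max\{r,\rho_i(t)\}$. Therefore

$$\sum_{j\ge m}\beta_j\le\frac2r\sqrt{D_m}\,\|\Psi\|_{\ell^2}.$$

By (5), $\|\Psi\|_{\ell^2}\le4r\sqrt{\xi_m}$, which proves (16).

*Decay across scales.* We have $8\sqrt{D_m\xi_m}\le4\sqrt Q\,(D_m+\beta_m)$. So (15) and (16) give, for an absolute constant $C_1\ge1$,

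$$\sum_{j\ge m}\beta_j\le C_1\sqrt Q\Big(\sum_{j\le m}2^{-(m-j)/2}\beta_j+2^{-m}E\Big).\tag{17}$$

In particular, $B_0\triangleq\sum_j\beta_j\le2C_1\sqrt Q\,E$.

Let $\vartheta=1+1/(18C_1\sqrt Q)$ and $B=\sum_j\vartheta^j\beta_j$, which is finite. Multiplying (17) by $\vartheta^m$ and summing over $m$ yields

$$\frac{B-B_0}{\vartheta-1}\le9C_1\sqrt Q\,(B+E).$$

Thus $B\le2B_0+E$, and so $(\vartheta-1)B\le E$. Since $\alpha_m\le\alpha_j\le\beta_j$ for $j\le m$,

$$\alpha_m(\vartheta^{m+1}-1)\le(\vartheta-1)B\le E.$$

Together with $\alpha_m\le E$, this gives $\alpha_m\le2E\vartheta^{-m}$. By (15), $D_m\le CE\vartheta^{-m}$.

Choose $m$ with $T\le2^m<2T$. The sum in the lemma is at most $4^mD_m\le CT^{2-\log_2\vartheta}E$, and $\log_2\vartheta\ge c/\sqrt Q$. ∎

To prove (b), fix $K$ and extend $x^0,\dots,x^{K+T}$ to $\mathbb Z$ by constants. Apply Lemma 2 with

$$Z_i=\{t\in[0,K+T]:\ i^t=i\ \text{ or }\ p_i^t\ge p_{\min}\}.$$

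By (C2), $\rho_i(k)\le T$ for all $i$ and $0\le k\le K$. By (13) and (14),

$$\mathbb E[E]\le\Big(\gamma^2+4(1+L_E)^2\big(1+p_{\min}^{-1}\big)\Big)\frac{\Delta}{\gamma\chi}\le\frac{9(1+L_E)^2\Delta}{\gamma\chi p_{\min}}.$$

Take expectations in Lemma 2 and let $K\to\infty$. ∎

### 6.4 Proof of Corollary 1

For the surrogate (2), we have $c_{\tilde f}=L_E=1$ and $\chi\ge1/2$. Both upper bounds follow from Theorem 2.

Rescale $x^0-x^*$ in Theorem 1 so that the initial gap is $\Delta$. For $k\le T\Lambda$, strong convexity gives

$$\|\nabla f(x^k)\|^2\ge\frac2Q\big(f(x^k)-f^*\big)\ge\frac{\Delta}{eQ}>\frac{\Delta}{3Q}.$$

Thus $K_\epsilon>T\Lambda$ whenever $\epsilon\le\Delta/(3Q)$. This proves the lower bound in (b).

For (a), take $Q=\Delta/(3\epsilon)\ge100\log^2T$. If $\gamma T\ge C$, then $(\gamma T)^{-9/\sqrt Q}\ge e^{-1}$, and so

$$\mathcal K\ge\frac{c\,\gamma T^2}{\log^6T}\,\frac\Delta\epsilon.$$

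Next take $f(x)=(x_1^2+x_2^2)/(2Q)$ and $x^0=(\sqrt{2Q\Delta},0)$, with the second selection rule of Section 3. Then

$$\mathbb E\|\nabla f(x^k)\|^2\ge6\epsilon\Big(1-\frac{2\gamma p_{\min}}Q\Big)^{\lfloor k/(T+1)\rfloor}\ge3\epsilon\qquad\text{for }k\le\frac{Q(T+1)}{4\gamma p_{\min}}.$$

Hence $\mathcal K\ge cT\Delta/(\gamma p_{\min}\epsilon)$. If $\gamma T<C$, this term already dominates $\gamma T^2\Delta/\epsilon$ up to a constant. Otherwise, the larger of the two lower bounds is at least half their sum. This proves (a). ∎
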